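# Chvátal rank and good characterizations in the separation model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a class of zero-one programs whose linear relaxations, possibly with exponentially many inequalities, can be separated in polynomial time. If a bounded number of rounds of Chvátal cuts always reaches the integer optimum, then the class has a good characterization. We prove the converse: every language in NP ∩ coNP is represented by such a class, and one round suffices. Hence all such classes are solvable in polynomial time if and only if P = NP ∩ coNP. We also estimate the number of calls to a separation oracle needed to find the optimal value of a zero-one program with $n$ variables and rank at most $k$, other computation being free. For every fixed $k\ge1$ this number is $2^{\Theta(\sqrt n)}$. For $1\le k\le n$ and constraints with polynomially bounded integer data, it lies between $2^{\Omega(\sqrt{kn})}$ and $2^{O(\sqrt{kn}\log n)}$.

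## 1. Rank and good characterizations

The *rank* of a zero-one program is the number of rounds of Chvátal cuts needed to bring the optimum of its linear relaxation down to the integer optimum. Call a class of programs *tractable* if its relaxations can be separated in polynomial time. (Precise definitions are given in Section 2.) Two classical theorems describe the programs of small rank.

**Theorem 1.1** (*Grötschel, Lovász and Schrijver* [11]). *In a tractable class of rank zero, the optimal value can be computed in polynomial time.*

**Theorem 1.2** (*Chvátal* [6]; *Boyd and Pulleyblank* [5]). *In a tractable class of bounded rank, the question whether the optimal value reaches a given threshold belongs to* NP ∩ coNP.

The first theorem provides an algorithm. The second provides only what Edmonds called a good characterization, that is, short certificates for both answers. For matchings, which have rank at most one [10], an algorithm exists as well. In Section 7 of [6], Chvátal suggested that rank ought to reflect computational difficulty, and he raised the possibility that bounded rank always brings a polynomial algorithm. His examples include systems with exponentially many inequalities. For such systems tractability is the natural hypothesis, since it says exactly that one can optimize efficiently over the relaxation.

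Cornuéjols, Lee and Li [7] studied the question for polytopes of rank one given by a list of inequalities. Del Pia [8] has recently shown that zero-one programming over polytopes of rank one is as hard as lattice problems. Two basic questions remain. Which good characterizations can be explained by small rank? And how much work does a given rank save?

For tractable classes, we answer the first question in Section 3: rank one already explains every good characterization. In this model, therefore, Chvátal's question is equivalent to the question whether P = NP ∩ coNP. When certificates of membership are unique, as they are for factoring, one round can even be made to produce the whole integer hull. Our systems have exponentially many inequalities, so these results say nothing new about explicitly listed systems.

We take up the second question in Sections 4–6, measuring work by calls to a separation oracle. General convex integer programs require $\Omega(2^n)$ calls [2], and we know of no earlier bounds in terms of rank. For fixed $k\ge1$, the answer for rank at most $k$ is $2^{\Theta(\sqrt n)}$. For $1\le k\le n$ and polynomially bounded integer constraints, the exponent is $\sqrt{kn}$ up to a factor $O(\log n)$. The lower bounds need no unproved assumption. The upper bounds concern oracle calls, not running time.

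## 2. Cuts and tractable classes

All polytopes are rational, lie in $[0,1]^n$, and may be empty. We write $P_I$ for the convex hull of the integer points of $P$, $\chi(S)$ for the characteristic vector of a set $S$, and $x(S)$ for $\sum_{v\in S}x_v$.

A *form* is an affine function. It is *integral* if its coefficients and constant term are integers. If an integral form $Z$ is positive on $P$, then $Z\ge1$ is a *cut* for $P$. The points satisfying all cuts make up the closure $P'$, and we put $P^{(0)}=P$ and $P^{(k)}=(P^{(k-1)})'$.

A *problem* is a pair $(P,c)$ with $c\in\mathbb Z^n$. Its *value* is $\max\{cx:x\in P_I\}$, where $\max\emptyset=-\infty$. As in [6], its *rank* is the least $k$ for which

$$(2.1)\qquad \max\{cx:x\in P^{(k)}\}=\max\{cx:x\in P_I\}.$$

The stronger condition $P^{(k)}=P_I$ will always be stated explicitly.

A *separation routine* for $P$ receives a rational point. It either confirms that the point lies in $P$ or returns an inequality that is valid for $P$ and violated by the point. A class of problems $(P_w,c_w)$, indexed by binary words $w$, is *tractable* if

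(i) $c_w$ can be computed in polynomial time,

(ii) $P_w$ is defined by inequalities each of which has length polynomial in $|w|$,

(iii) one algorithm, polynomial in the lengths of $w$ and of the point, is a separation routine for every $P_w$.

The class *represents* the language of those $w$ whose problem has value at least one.

We use two facts from [11, Chapter 6]. Condition (ii) holds if and only if the vertices have polynomial length. Under this condition, polynomial-time separation is equivalent to polynomial-time optimization of arbitrary rational linear functions.

The *height* of an inequality with integer data is the largest absolute value among its coefficients and right-hand side. If $P$ is defined by inequalities $a_ix\ge b_i$ of height at most $\Delta$, then $P'$ is defined by cuts of height at most $n\Delta$ (compare Schrijver [18]). Indeed, the defining inequalities are cuts themselves. If $P\ne\emptyset$, then by duality every cut follows from a cut $\sum\lambda_ia_ix\ge\lceil\sum\lambda_ib_i\rceil$ with at most $n$ nonzero multipliers $\lambda_i\geq 0$. In the presence of the defining inequalities, the multipliers may be replaced by their fractional parts.

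The following lemma restates the argument behind Theorem 1.2.

**Lemma 2.1.** *Let $P$ be defined by inequalities of height at most $\Delta$, and let $C$ be a polytope disjoint from $P^{(k)}$. Then $C$ is the root of a tree of polytopes, of depth $k$, with the following properties.*

(i) *Every leaf is disjoint from $P$.*

(ii) *An inner node $D$ has at most $n+1$ children $D\cap\{Z_i\le0\}$. Here the $Z_i$ are integral forms, and the inequalities $Z_i\ge1$ have height at most $n^k\Delta$ and no common solution in $D$.*

*Consequently, at most $(n+1)^{k+1}$ of the defining inequalities suffice to exclude all integer points of $C$.*

**Proof.** Suppose that $D$ misses $P^{(j)}$, where $j\ge1$. By Helly's theorem, at most $n+1$ of the cuts $Z_i\ge1$ defining $P^{(j)}$ already have no common solution in $D$. Each $D\cap\{Z_i\le0\}$ misses $P^{(j-1)}$, so the construction can continue. Every integer point of a node lies in one of its children. Finally, by Helly's theorem again, each leaf is excluded by at most $n+1$ defining inequalities. ∎

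To obtain Theorem 1.2, take $C=\{x\in[0,1]^n:cx\ge\theta\}$. If the value is less than $\theta$, the tree certifies this, and for bounded $k$ it can be checked in polynomial time by the ellipsoid method. In the opposite case, an integer point is a certificate.

## 3. The main theorem

Recall that UP consists of the languages in NP for which a verifier can be chosen so that every member has exactly one certificate.

**Theorem 3.1.** *For a language $L$, the following conditions are equivalent.*

(i) *$L$ belongs to* NP ∩ coNP.

(ii) *$L$ is represented by a tractable class of bounded rank.*

(iii) *$L$ is represented by a tractable class of rank at most one.*

*If $L$ belongs to* UP ∩ coNP, *then the class in* (iii) *can be chosen so that $P_w'=(P_w)_I$ for every $w$.*

We need two lemmas. The first supplies the cuts; its general case will be used in Section 4. For a finite set $V$ and a positive integer $s$, put

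$$H_s=\{x\in[0,1]^V:x(V)=s\}.$$

**Lemma 3.2.** *Let $P\subseteq H_s$ and $k\ge1$. Let $T_1,\dots,T_m$ be subsets of $V$ such that no element lies in more than $d$ of them, and suppose that $m\ge sd+k$. Let $J$ range over the $k$-element subsets of $\{1,\dots,m\}$.*

(a) *If all the forms $\sum_{j\in J}x(T_j)$ are positive on $P$, then $P^{(k)}=\emptyset$.*

(b) *Let $S$ be a set of size $s$ disjoint from every $T_j$. If all the forms $x_v+\sum_{j\in J}x(T_j)$ with $v\in S$ are positive on $P$, then $P^{(k)}\subseteq\{\chi(S)\}$.*

**Proof.** Put $Z=0$ in case (a) and $Z=x_v$ in case (b). Suppose that $Z+\sum_{j\in I}x(T_j)$ is positive on $P^{(k-i)}$ whenever $|I|=i$, where $2\le i\le k$. These forms are then at least one on $P^{(k-i+1)}$. Given $I$ of size $i-1$, average over its $m-i+1$ extensions. Since $\sum_jx(T_j)\le sd$, we obtain

$$Z+\sum_{j\in I}x(T_j)\ \ge\ 1-\frac{sd}{m-i+1}\ >\ 0\quad\text{on }P^{(k-i+1)}.$$

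Descending to $i=1$ and rounding once more gives

$$(3.1)\qquad Z+x(T_j)\ge1\quad\text{on }P^{(k)}\qquad(j=1,\dots,m).$$

In case (a), the sum of these inequalities yields $sd\ge m$, which is false. In case (b), put $e=x(V\setminus S)=\sum_{v\in S}(1-x_v)$. Summing (3.1) over all $v$ and $j$ yields $me\le sde$. Hence $e=0$ and $x=\chi(S)$. ∎

The second lemma encodes words by sets in such a way that they can be recovered from very coarse information.

**Lemma 3.3.** *For every $\ell\ge2$ there are an integer $q$ with $3\le q\le\ell^{O(1)}$, a set $V$ of size $q^6$, and subsets $S_u,T_{u,1},\dots,T_{u,q^3}$ of $V$, indexed by $u\in\{0,1\}^\ell$, with the following properties.*

(a) *For each $u$ we have $|S_u|=q$, and no element lies in more than $q$ of the sets $T_{u,j}$.*

(b) *Each set can be computed from its index in time polynomial in $\ell$.*

(c) *Given $U\subseteq V$ of size $q^5$, one can list, in time polynomial in $\ell$, all $u$ with $S_u\subseteq U$ and all $(u,j)$ with $T_{u,j}\cap U=\emptyset$.*

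**Proof.** The codes of Parvaresh and Vardy provide a power of two $q$ and efficiently computable sets $S_u\subseteq V=\mathbb F_q^6$ of size $q$, such that the $S_u$ contained in any given set of size at most $q^5$ can be listed in polynomial time. The details are in the Appendix.

Put $Q=q^3$ and identify $V$ with the plane $\mathbb F_Q^2$. Let $\Lambda(a,b)$ be the line $\{(\xi,a\xi+b):\xi\in\mathbb F_Q\}$, and define

$$T_{u,j}=\bigcup_{(a,b)\in S_u}\Lambda(a,b+j)\qquad(j\in\mathbb F_Q).$$

For fixed $(a,b)$, the lines $\Lambda(a,b+j)$ partition $V$. This proves (a), and (b) is clear.

Let $|U|=q^5$. A random line $\Lambda(a,b)$ contains a given point with probability $1/Q$, and two given points with probability at most $1/Q^2$. So the size of its intersection with $U$ has mean $|U|/Q$ and variance at most $|U|/Q$. By Chebyshev's inequality, at most $Q^3/|U|=q^4$ of these lines miss $U$. Thus each set

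$$U_j=\{(a,b):\Lambda(a,b+j)\cap U=\emptyset\}$$

has size at most $q^4$. Since $T_{u,j}$ misses $U$ exactly when $S_u\subseteq U_j$, property (c) follows. ∎

**Proof of Theorem 3.1.** Condition (iii) implies (ii), and (ii) implies (i) by Theorem 1.2. Assume (i). Every word $w$ then has certificates of exactly one of two kinds: *yes-certificates* if $w\in L$, and *no-certificates* otherwise. Both kinds can be recognized in polynomial time. After padding, they have a common length $\ell$ polynomial in $|w|$.

Apply Lemma 3.3, put $n=q^6$, and define

$$B=\{x\in H_q:\ x(V\setminus U)\ge1/n\ \text{ for all }U\subseteq V\text{ with }|U|=q^5\},$$

$$R=\operatorname{conv}\bigl(B\cup\{\chi(S_u):u\text{ is a yes-certificate for }w\}\bigr).$$

Let $P_w$ consist of the points of $R$ that satisfy

$$(3.2)\qquad x(T_{u,j})\ge1/n^2\qquad(u\text{ a no-certificate for }w;\ j=1,\dots,q^3),$$

and let $c_w$ be the all-one vector.

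If $w\in L$, then there are no inequalities (3.2) and $P_w$ contains an integer point. The objective is constant on $P_w$, so the value is $q$ and the rank is zero. If $w\notin L$, then Lemma 3.2(a), with $k=1$ and $s=d=q$, gives $P_w'=\emptyset$. Hence the class represents $L$ and has rank at most one.

It remains to prove tractability. The vertices of $R$ have polynomial length, so $P_w$ is defined by inequalities of polynomial length. The difficulty is to separate without knowing any certificate. We shall see that whenever a certificate affects the answer, it can be decoded from the question.

**Claim 1.** *Linear functions can be maximized over $R$ in polynomial time.*

*Proof of Claim 1.* One separates over $B$ by sorting the coordinates, so one can also optimize over $B$. Given an objective $c$, number the coordinates so that $c_1\ge\dots\ge c_n$. Put $K=q^5$ and $U=\{1,\dots,K\}$.

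Start with $\chi(\{1,\dots,q\})$ and move an amount $1/n$ from coordinate $q$ to each of the coordinates $q+1,\dots,K+1$. The resulting point $x^*$ has $K+1$ coordinates of size at least $1/n$, so it lies in $B$. The total amount moved is less than one, and therefore

$$cx^*\ \ge\ c_1+\dots+c_{q-1}+c_{K+1}.$$

The right-hand side is at least $c(S_u)$ whenever $S_u\not\subseteq U$. So it suffices to compare the optimum over $B$ with the points $\chi(S_u)$ for which $u$ is a yes-certificate and $S_u\subseteq U$. These are found by Lemma 3.3(c). This proves Claim 1.

**Claim 2.** *One can separate over $P_w$ in polynomial time.*

*Proof of Claim 2.* By Claim 1 we can separate over $R$, so let the given point $x$ lie in $R$. If $x\notin B$, then a yes-certificate exists. There are then no inequalities (3.2), and $x\in P_w$.

If $x\in B$, let $U$ index the $q^5$ largest coordinates of $x$. Since $x(V\setminus U)\ge1/n$, every coordinate in $U$ is at least $1/n^2$. Thus (3.2) can fail only when $T_{u,j}\cap U=\emptyset$. We list these pairs $(u,j)$, keep those in which $u$ is a no-certificate, and check their inequalities. This proves Claim 2, and with it (iii).

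Finally, suppose that yes-certificates are unique. If $w$ has the yes-certificate $u$, add to the description of $P_w$ the inequalities

$$(3.3)\qquad x_v+x(T_{u,j})\ge1/n^2\qquad(v\in S_u;\ T_{u,j}\cap S_u=\emptyset).$$

They hold at $\chi(S_u)$, and they involve at least $q^3-q^2>q^2$ indices $j$. By Lemma 3.2(b), we now have $P_w'=\{\chi(S_u)\}$. For $w\notin L$ nothing has changed.

Separation remains polynomial. Let $x\in R$, and let $U$ index its $q^5$ largest coordinates. If $x\in B$, then a violated inequality (3.3) again has $T_{u,j}\cap U=\emptyset$, and is found as before. If $x\notin B$, then $x(V\setminus U)<1/n$. No point of $B$ satisfies this inequality, so $\chi(S_u)$ must satisfy it. Hence $S_u\subseteq U$, and we can recover $u$ and check (3.3) directly. ∎

**Corollary 3.4.** *Every tractable class of bounded rank has a polynomial algorithm for its optimal value if and only if* P = NP ∩ coNP. *The same holds with "rank at most one" in place of "bounded rank". Moreover, satisfiability is represented by a tractable class of rank at most one if and only if* NP = coNP.

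**Proof.** If P = NP ∩ coNP, use Theorem 1.2 and binary search. The other implications follow directly from Theorem 3.1. ∎

For a concrete example, consider the pairs $(N,b)$ such that $N$ has a prime factor at most $b$. The prime factorization of $N$ is a unique certificate for either answer, and it can be checked in polynomial time [1]. So factoring reduces to integer feasibility in a tractable class in which one round of cuts always gives the integer hull.

Infeasible problems are not essential to the construction. One may replace $P_w$ by the convex hull of the origin and $P_w\times\{1\}$, and maximize the last coordinate $t$. Every cut $ax\ge b$ for $P_w$ yields the cut $ax\ge bt$ for this pyramid. The conclusions of Theorem 3.1 therefore persist, with values one and zero.

## 4. Oracles: a lower bound at every level

From now on the separation routine is an oracle. An algorithm is given $n$, $c$ and the promised bounds on the problem. It must work with every separation oracle for $P$, and it is charged only for oracle calls. We assume throughout that $n$ exceeds a suitable absolute constant.

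**Theorem 4.1.** *Let $1\le k\le n$. Consider the polytopes $P\subseteq[0,1]^n$ that are defined by inequalities of height at most $n$ and satisfy $P^{(k)}=P_I$. Every randomized algorithm that decides, with probability at least $2/3$, whether such a polytope has an integer point makes $2^{\Omega(\sqrt{kn})}$ oracle calls in the worst case.*

**Proof.** By decreasing $k$ if necessary, we may assume that $n\ge400k$. Put

$$\ell=\bigl\lfloor\tfrac12\sqrt{n/k}\bigr\rfloor\ge10,\qquad s=k\ell,\qquad m=s+k.$$

Choose uniformly at random disjoint sets $S,T_1,\dots,T_m$ of coordinates with $|S|=s$ and $|T_j|=\ell$. This is possible because $s+m\ell=k\ell(\ell+2)\le n$.

Let $W$ range over the sets of $\lfloor n/2\rfloor$ coordinates and $J$ over the $k$-element subsets of $\{1,\dots,m\}$. Define two polytopes inside $H_s$ by

$$P_0:\quad x(W)\ge1\ \ (\text{all }W),\qquad n\sum_{j\in J}x(T_j)\ge1\ \ (\text{all }J),$$

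$$P_1:\quad x(W)\ge1\ \ (W\cap S\ne\emptyset),\qquad nx_v+n\sum_{j\in J}x(T_j)\ge1\ \ (v\in S,\text{ all }J).$$

By Lemma 3.2, $P_0^{(k)}=\emptyset$ and $P_1^{(k)}=\{\chi(S)\}$.

We define a *standard answer* to each query $x$, independent of the random sets. If $x\notin H_s$, return a violated inequality of $H_s$. Otherwise let $W$ index the $\lfloor n/2\rfloor$ smallest coordinates of $x$. Return $x(W)\ge1$ if this inequality is violated, and accept $x$ if it is not.

When $x$ is accepted, all its coordinates outside $W$ are at least $1/n$. Consequently, the standard answer is correct for both polytopes unless $W$ misses $S$ or contains $k$ of the sets $T_j$. For a fixed query, the probability of this is at most

$$(2/3)^s+\binom mk2^{-k\ell}\ \le\ 2\cdot2^{-s/2},$$

because $\binom mk\le(e(\ell+1))^k\le2^{k\ell/2}$.

Let both oracles give the standard answer whenever it is correct, and present $P_0$ or $P_1$ with equal probability. Fix the coins of an algorithm making at most $N$ calls, and run it on the standard answers. With probability at least $1-2N2^{-s/2}$, this run is its actual run on both polytopes, and its output is wrong for one of them. The error probability is therefore at least $\frac12-N2^{-s/2}$, which forces $N\ge2^{s/2}/6$. ∎

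## 5. Oracles: test points for small coefficients

**Theorem 5.1.** *Fix a constant $C$, and let $1\le k\le n$. For problems of rank at most $k$ whose polytopes are defined by inequalities of height at most $n^C$, the value can be found deterministically with $2^{O(\sqrt{kn}\log n)}$ oracle calls.*

As in the centerpoint method of Basu and Oertel [3], we query points whose rejection eliminates many integer candidates. What the rank adds is a conclusion in the case where all the queried points are accepted.

Fix $k$ and a family of polytopes. An *$N$-test* for a nonempty set $X\subseteq\{0,1\}^n$ is a set of at most $N$ rational points with two properties:

(T1) an inequality violated by a test point is violated by at least $|X|/N$ points of $X$;

(T2) if a polytope $P$ of the family contains all the test points, then $P^{(k)}$ meets $\operatorname{conv}X$.

**Lemma 5.2.** *If every nonempty $X$ has an $N$-test, then $O(n^2N^2)$ calls suffice to find the value of any problem of rank at most $k$ over the family.*

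**Proof.** To compare the value with $\theta$, start with $X=\{x\in\{0,1\}^n:cx\ge\theta\}$ and query a test for $X$. If all its points are accepted, then the value is at least $\theta$, by (T2) and (2.1). Otherwise delete from $X$ the points violating a returned inequality, and repeat. By (T1) there are $O(nN)$ repetitions. If $X$ becomes empty, the value is less than $\theta$. Binary search among the at most $2^n+1$ possible values finishes the proof. ∎

By a *distribution* we mean a probability distribution $\mu$ on $\{0,1\}^n$ with rational weights. We write $\mu(f)$ for the mean of $f$. When $f$ is a form, this is its value at the barycentre of $\mu$. Call $\mu$ *$\beta$-balanced* if

$$|f(x)|\le\beta\,\mu(|f|)$$

for every form $f$ and every $x$ in the support of $\mu$. The next lemma is a version of outlier removal, for which see Dunagan and Vempala [9].

**Lemma 5.3.** *For every distribution $\mu$ there is a set $Y$ with $\mu(Y)\ge\frac12$ such that the conditional distribution $\mu^*=\mu(\,\cdot\mid Y)$ is $n^3$-balanced.*

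**Proof.** Put $d=n+1$, $\kappa=d^{-4d}$, $\lambda=n^3/2$ and $\hat x=(1,x)$. For real weights $0\le\nu\le\mu$, define

$$A(\nu)=\kappa I+\sum_x\nu(x)\hat x\hat x^{T},\qquad \Phi(\nu)=\ln\det A(\nu)-\lambda\sum_x\nu(x).$$

The function $\Phi$ is concave, so it has a minimizer $\nu$ at a vertex of the box. Thus $\nu$ is the restriction of $\mu$ to a subset $Y$ of its support.

We have $\det A(\nu)\ge\kappa^d$. Also $\det A(\mu)\le2^d$, since the trace of $A(\mu)$ is at most $2d$. From $\Phi(\nu)\le\Phi(\mu)$ we get

$$\lambda(1-\mu(Y))\le d\ln(2/\kappa)=O(n^2\log n),$$

and so $\mu(Y)\ge\frac12$. Moreover, decreasing $\nu(x)$ for $x\in Y$ cannot decrease $\Phi$. Hence $\hat x^TA(\nu)^{-1}\hat x\le\lambda$ on $Y$.

Let $f$ be a form with $\max_Y|f|=1$. By Cramer's rule, $f$ agrees on $Y$ with $y\cdot\hat x$ for some vector $y$ with entries at most $d!$ in absolute value. In particular $|y|^2\le d^{2d}$. The Cauchy–Schwarz inequality, applied at a point of $Y$ where $|f|=1$, gives

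$$1\le\lambda\,y^TA(\nu)y\le\lambda\kappa d^{2d}+\lambda\mu^*(f^2)\le\tfrac12+\lambda\mu^*(|f|).$$

Therefore $\mu^*(|f|)\ge n^{-3}$. ∎

The sampling argument below adapts to halfspaces the method of "bad sets" that Hunter, Milojević, Sudakov and Tomon [14, Section 2] use for disjointness graphs.

**Proof of Theorem 5.1.** Given $X$, apply Lemma 5.3 to the uniform distribution on $X$. Call the result $\mu$ and its barycentre $b$. Put $\Delta=\lceil n^C\rceil$, $\beta=n^3$, $M=(n+1)^{k+1}$, $m=\lceil\sqrt{n/k}\,\rceil$, and

$$\eta=\frac1{2(n+1)\Delta},\qquad \rho=\frac{\eta}{4\beta},\qquad \gamma=\frac{(\rho/3)^{(n+1)/m}}{4\beta M}.$$

Let $D$ be the intersection of the polytopes $\operatorname{conv}Y$, where $Y$ ranges over the subsets of the support with $\mu(Y)\ge1-\gamma/(n+1)$. An inequality violated by a point of $D$ is violated on a set of measure greater than $\gamma/(n+1)$. It is therefore violated by at least $\gamma|X|/(2n+2)$ points of $X$.

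Draw $v_1,\dots,v_m$ independently from $\mu$, and let $\Sigma$ be the convex hull of the points $(1-\eta)v_i+\eta b$.

**Claim.** *The probability that $\Sigma$ misses $D$ is at most $\frac12M^{-m}$.*

*Proof of the Claim.* Give the forms, restricted to the support of $\mu$, the maximum norm. The unit ball of this space has a $\rho$-net with at most $(3/\rho)^{n+1}$ members. Fix such a net.

Suppose that $\Sigma\cap D=\emptyset$. By Helly's theorem, $\Sigma$ already misses the intersection of at most $n+1$ of the polytopes defining $D$. So it misses $\operatorname{conv}Y$ for some subset $Y$ of the support with $\mu(Y)\ge1-\gamma$. Choose a form $f$ of norm one that is negative on $\Sigma$ and positive on $Y$. Since $\mu$ is $\beta$-balanced,

$$f(b)\ge\mu(|f|)-2\gamma\ge\frac1{2\beta}.$$

As $(1-\eta)f(v_i)+\eta f(b)<0$, it follows that $f(v_i)<-2\rho$ for every $i$.

Let $g$ be a member of the net within $\rho$ of $f$. The set $\{g<-\rho\}$ contains every $v_i$. It also misses $Y$, and so has measure at most $\gamma$. The probability that some member of the net has these two properties is at most

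$$(3/\rho)^{n+1}\gamma^m=(4\beta M)^{-m}.$$

This proves the Claim.

Whenever $\Sigma$ meets $D$, select a rational point of $\Sigma\cap D$. Call an inequality $h\ge0$ of height at most $\Delta$ *heavy* if $\mu\{h<0\}\ge1/M$. For a heavy inequality, with probability at least $M^{-m}$ we have $h(v_i)\le-1$ for all $i$. In that event

$$h\le-(1-\eta)+\eta(n+1)\Delta<0\quad\text{throughout }\Sigma.$$

So with probability at least $\frac12M^{-m}$, the experiment selects a point of $D$ violating the inequality.

There are at most $(2\Delta+1)^{n+1}$ heavy inequalities. By repetition and a union bound, some set of $O(M^mn\log n)$ points of $D$ contains a violator of each of them. This set is our test.

If $P^{(k)}$ misses $\operatorname{conv}X$, then by Lemma 2.1 at most $M$ defining inequalities of $P$ exclude $X$. One of them is heavy, which proves (T2). Both $M^m$ and $1/\gamma$ are $2^{O(\sqrt{kn}\log n)}$. Hence we have an $N$-test with $N$ of this order, and Lemma 5.2 applies. ∎

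## 6. Oracles: bounded rank and arbitrary coefficients

For bounded rank, both the logarithm and the restriction on the height can be removed.

**Theorem 6.1.** *For every fixed $k\ge1$, the value of a problem of rank at most $k$ over any rational polytope in $[0,1]^n$ can be found deterministically with $2^{O(\sqrt n)}$ oracle calls. The implied constant depends only on $k$.*

Suppose that the barycentre of $\mu$ violates an unknown cut $Z\ge1$. We shall reweight $\mu$ at random so that, with a probability that is not too small, the mean of $Z$ drops to zero or below. The barycentre then lies outside the preceding closure.

The square root has the same source as in Lovett's bound for the log-rank problem [16]. The gradual lowering of a mean follows Sudakov and Tomon [20] and [14, Theorem 1.12]. Those results concern nonnegative matrices, whereas our forms take both signs and have no bound on their size. We handle this by a change of density due to Lewis [15].

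**Lemma 6.2.** *For every distribution $\mu$ there is a random distribution $\tilde\mu$, with finitely many possible outcomes and with $\mu/3\le\tilde\mu\le3\mu$, having the following property. Let $Z$ be any integral form with $z=\mu(Z)\in(0,1)$, and put $\delta=\min(z,1-z)$. Then, with probability at least $1/40$,*

$$(6.1)\qquad z-\tilde\mu(Z)\ \ge\ \frac1{40}\max\Bigl\{\frac{\mu(|Z-z|)}{\sqrt n},\ \min\bigl(\delta,\sqrt{\delta/n}\bigr)\Bigr\}.$$

**Proof.** We may assume that $\mu$ is not a point mass. Its barycentre $b$ is then not a vertex of the cube. Identify the span of the vectors $x-b$, for $x$ in the support, with $\mathbb R^r$.

Choose an invertible matrix $A$ minimizing $\mu(|A(x-b)|)-\ln|\det A|$. A minimizer exists because the first term is a norm of $A$. Put $a(x)=A(x-b)$, $e(x)=a(x)/|a(x)|$ and $\lambda(x)=\mu(x)|a(x)|$. The first-order condition and its trace read

$$(6.2)\qquad \sum_x\lambda(x)e(x)e(x)^T=I,\qquad \mu(|a|)=r\le n.$$

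In particular, $Y=\{x:|a(x)|\le2n\}$ has measure at least $\frac12$.

Choose a function $\varphi$ at random as follows. With probability $\frac12$, let $\varphi(x)=\operatorname{sgn}(g\cdot e(x))$, where $g$ is a standard Gaussian vector. With probability $\frac14$ each, let $\varphi$ be the indicator of $Y$ or its negative. Put

$$\tilde\mu(x)=\mu(x)\,\frac{2+\varphi(x)}{2+\mu(\varphi)}.$$

Given $Z$, write $f=Z-z$. Then

$$(6.3)\qquad \tilde\mu(Z)-z=\frac{\mu(f\varphi)}{2+\mu(\varphi)},$$

and the denominator lies between 1 and 3. On the support we have $f=y\cdot a$ for some vector $y\ne0$. By (6.2) and the Cauchy–Schwarz inequality,

$$(6.4)\qquad |y|^2=\mu(f^2/|a|),\qquad |y|\ge\mu(|f|)/\sqrt n.$$

Consider first the Gaussian choice. With $t(x)=y\cdot e(x)/|y|$, we have $\mu(f\varphi)=|y|G$, where

$$G=\sum_x\lambda(x)t(x)\operatorname{sgn}(g\cdot e(x)).$$

For unit vectors $e,e'$, the expectation of $\operatorname{sgn}(g\cdot e)\operatorname{sgn}(g\cdot e')$ is $\frac2\pi\arcsin(e\cdot e')$. Since $t\arcsin t\ge t^2$ and $\sum\lambda t^2=1$, we get

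$$\mathbb E|G|\ \ge\ \mathbb E[G\operatorname{sgn}(g\cdot y)]=\frac2\pi\sum\lambda\,t\arcsin t\ \ge\ \frac2\pi.$$

Let primes denote values at a second point $x'$. By (6.2),

$$\sum_{x,x'}\lambda\lambda'tt'\,(e\cdot e')=1,\qquad \sum_{x,x'}\lambda\lambda'|tt'|\,(e\cdot e')^2\le\sum_{x,x'}\lambda\lambda't^2(e\cdot e')^2=1.$$

Together with $|\arcsin\xi-\xi|\le(\frac\pi2-1)\xi^2$, these relations give $\mathbb EG^2\le1$. By the Paley–Zygmund inequality, $|G|\ge1/\pi$ with probability at least $1/\pi^2$. The variable $G$ is symmetric, and the Gaussian choice is made half of the time. Hence, with probability at least $1/(4\pi^2)>1/40$,

$$(6.5)\qquad \mu(f\varphi)\le-|y|/\pi.$$

By (6.3) and (6.4), this proves (6.1) when the first term attains the maximum. For the second term, let $z_Y$ be the conditional mean of $Z$ on $Y$.

*Case 1.* $|z_Y-z|\ge\delta/2$. One of the two indicator choices gives $\mu(f\varphi)\le-\delta/4$, which is enough.

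*Case 2.* $|z_Y-z|<\delta/2$. Every integer satisfies $Z^2\ge Z$, so the conditional variance of $Z$ on $Y$ is at least $z_Y(1-z_Y)\ge\delta/4$. By (6.4),

$$|y|^2\ \ge\ \frac1{2n}\cdot\frac12\cdot\frac\delta4.$$

Now (6.3) and (6.5) give a decrease of at least $\sqrt{\delta/n}/(12\pi)$, and $12\pi<40$. ∎

**Lemma 6.3.** *There is an absolute constant $C$ with the following property. Let $\mu$ be $\beta$-balanced, where $\beta\ge n^3$, and put $K=(2^{\sqrt n}\beta)^C$. Then there is a list of at most $K$ distributions $\nu$, each $K$-balanced and satisfying $\nu\le K\mu$, such that every integral form $Z$ with $\mu(Z)<1$ has $\nu(Z)\le0$ for some $\nu$ in the list.*

**Proof.** Starting with $\mu_0=\mu$, apply Lemma 6.2 repeatedly to obtain $\mu_0,\dots,\mu_t$. Here $t$ is a sufficiently large constant multiple of $\sqrt n+\log\beta$. Then choose $\nu$ uniformly among the $2t+2$ distributions $\mu_i$ and $\mu_i^*$, the latter being given by Lemma 5.3. Every outcome is $3^t\beta$-balanced and at most $2\cdot3^t\mu$.

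Fix $Z$ with $\mu(Z)<1$. With probability at least $40^{-t}$, every step taken from a mean in $(0,1)$ satisfies (6.1). We show that in this event one of the $2t+2$ distributions gives $Z$ a nonpositive mean. Suppose not. Then the means $z_i=\mu_i(Z)$ decrease and stay in $(0,1)$.

On the support, $Z$ takes a value at most zero and a value at least one. Hence $\mu(|Z-z_0|)\ge1/(2\beta)$, and the first step gives

$$1-z_1\ \ge\ \frac1{80\beta\sqrt n}\ \ge\ \beta^{-2}.$$

From then on, $\delta\ge\beta^{-2}$ as long as $z_i\ge n^{-4}$. The means with $2^{-j-1}<\delta\le2^{-j}$ fill at most two intervals of total length $2^{-j}$. By (6.1), only $O(1+\sqrt{n2^{-j}})$ steps start in these intervals. Summing over $1\le j\le2\log_2\beta$, we find that $z_i<n^{-4}$ for some $i=O(\sqrt n+\log\beta)$. By the choice of $t$, we have $i<t$.

If $\mu_i(|Z|)<1/(2n^3)$, then $\mu_i^*(|Z|)<n^{-3}$. Thus $|Z|<1$, and so $Z=0$, on the support of $\mu_i^*$. Otherwise $\mu_i(|Z-z_i|)\ge1/(3n^3)$, and the next step lowers the mean by at least $n^{-7/2}/120>n^{-4}$. Both alternatives contradict our supposition.

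It follows that the barycentre of $\nu$ lies in the halfspace $\{Z\le0\}$ with probability at least $\varepsilon=40^{-t}/(2t+2)$. The law of $\nu$ does not depend on $Z$. By the $\varepsilon$-net theorem of Haussler and Welzl [13], there are $O(\frac n\varepsilon\log\frac n\varepsilon)$ outcomes whose barycentres meet every closed halfspace of probability at least $\varepsilon$. They form the required list. ∎

**Proof of Theorem 6.1.** Given $X$, let $\mu$ be obtained from the uniform distribution on $X$ by Lemma 5.3. Apply Lemma 6.3 to $\mu$, then to every distribution in the resulting list, and so on for $k$ generations. Since $k$ is fixed, there is a number $K=2^{O(\sqrt n)}$ such that the last generation has at most $K$ members, each of them $K$-balanced and with all weights at most $K/|X|$. Their barycentres are our test points.

Suppose that the barycentre of such a $\nu$ violates $h\ge0$. Then $\nu(h)<0$, so

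$$\nu(|h|)<2\nu(\max(-h,0))\le2K\,\nu(|h|)\,\nu\{h<0\}.$$

Hence $\nu\{h<0\}>1/(2K)$, and at least $|X|/(2K^2)$ points of $X$ violate the inequality. This is (T1).

If the barycentre of a distribution lies outside $P^{(j)}$, where $j\ge1$, then some integral form $Z$ is positive on $P^{(j-1)}$ and has mean less than one. By Lemma 6.3, one of the successors of this distribution has its barycentre outside $P^{(j-1)}$. So if $P^{(k)}$ misses $\operatorname{conv}X$, some test point lies outside $P$. This is (T2), and Lemma 5.2 applies with $N=2K^2$. ∎

## 7. What the hierarchy measures

Theorems 4.1, 5.1 and 6.1 combine into the following statement.

**Corollary 7.1.** *For fixed $k\ge1$, the number of oracle calls needed to find the value of a zero-one problem of rank at most $k$ is $2^{\Theta(\sqrt n)}$, for deterministic and for randomized algorithms. For $1\le k\le n$ and constraints of height at most $n^C$, with $C\ge1$ fixed, it lies between $2^{\Omega(\sqrt{kn})}$ and $2^{O(\sqrt{kn}\log n)}$.*

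Thus the rank does govern how much must be learned about a relaxation, as Chvátal's suggestion would lead one to expect. Polynomial behaviour, however, ends with the very first round of cuts. The picture for tractable classes is similar: rank zero represents exactly P, and every fixed positive bound on the rank represents exactly NP ∩ coNP.

We have not closed the logarithmic gap for growing $k$, nor removed the height restriction in that range. We also do not know whether the condition $P_w'=(P_w)_I$ can be achieved for all of NP ∩ coNP, or which languages are represented by explicitly listed systems of bounded rank.

## Appendix

### Relations to list decoding

We construct the sets $S_u$ used in Lemma 3.3. They are codewords of Parvaresh and Vardy [17], and the argument is that of Guruswami, Umans and Vadhan [12], with parameters chosen for our purpose.

Let $p$ be the least power of two with $p\ge5\ell$, and put $h=p^6$ and $q=p^7$. Find an irreducible polynomial $E(t)$ of degree $\ell$ over $\mathbb F_q$. In characteristic two this takes deterministic polynomial time [19]. Regard $u\in\{0,1\}^\ell$ as the list of coefficients of a polynomial $f$ of degree less than $\ell$. Let $f_i$ be the remainder of $f^{h^i}$ modulo $E$, and put

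$$S_u=\{(t,f_0(t),\dots,f_4(t)):t\in\mathbb F_q\}.$$

Let $U\subseteq\mathbb F_q^6$ have size at most $q^5$. Since $h^6>q^5$, linear algebra provides a nonzero polynomial $F(t,y_0,\dots,y_4)$, of degree less than $h$ in each variable, that vanishes on $U$. As $E$ has no root in $\mathbb F_q$, we may divide out its powers and assume that $E$ does not divide $F$.

If $S_u\subseteq U$, then $F(t,f_0(t),\dots,f_4(t))$ vanishes on $\mathbb F_q$. Its degree is less than $5\ell h\le q$, so it is the zero polynomial. Consequently, in the field $\mathbb F_q[t]/(E)$, the element $f$ is a root of

$$F^*(y)=F(t,y,y^h,y^{h^2},y^{h^3},y^{h^4}).$$

Distinct monomials in $y_0,\dots,y_4$ become distinct powers of $y$. Hence $F^*$ is nonzero, and its degree is less than $h^5$. Its roots can be found in deterministic polynomial time by Berlekamp's algorithm [4], since the characteristic is two. Testing them one by one yields all $u$ with $S_u\subseteq U$.
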